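# EXPONENTIAL CONVERGENCE OF PRIMAL-DUAL DYNAMICS FOR RANDOMLY PERTURBED CONVEX PROBLEMS: A SHARP GAUSSIAN WIDTH ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal ADMM dynamical system for $\min_{x,y} f(x)+g(y)$, s.t. $Ax+By=b$, when the linear terms and the right-hand side are perturbed by Gaussian noise $\xi$ with covariance $\sigma^2I$. Our main result is an error bound for an arbitrary maximal monotone operator $\mathscr T$ on $\mathbb R^N$ and an arbitrary compact set $U$. With probability at least $1-\delta$, any solution $u^*\in U$ of $\xi\in\mathscr T(u)$ satisfies
$$\|u-u^*\|\le \frac{C_0\,w(U)}{\sigma\delta}\,\operatorname{dist}(\xi,\mathscr T(u)),\qquad \forall u\in U,$$
where $w(U)$ is the Gaussian width and $C_0$ is an absolute constant. As a tail bound over all operators, this is optimal up to the constant for every $U$. Under standard conditions on the parameters, we deduce exponential convergence of the dynamical system and of the proximal ADMM for arbitrary closed proper convex $f$ and $g$. If the perturbed saddle point and the initial point have norm at most $R$, the time constant is $O(1+NR^2\sigma^{-2}\delta^{-2})$ from time zero, outside an event of probability $\delta$. A family of linear programs attains the order $NR^2/\sigma^2$.

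**Keywords.** Error bound; Exponential convergence; Gaussian width; Metric subregularity; Primal-dual dynamical system; Smoothed analysis.

**2020 Mathematics Subject Classification.** 37N40, 47H05, 49J53, 90C25, 90C31.

## 1. INTRODUCTION

Let $f$ and $g$ be closed proper convex functions on $\mathbb R^n$ and $\mathbb R^m$. We are concerned with the problem
$$\min_{x,y}\ f(x)+g(y)\qquad \text{s.t.}\quad Ax+By=b, \tag{1.1}$$
with $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $b\in\mathbb R^p$. Put $N=n+m+p$. The saddle points $u=(x,y,\lambda)\in\mathbb R^N$ of (1.1) are the zeros of the maximal monotone operator
$$\mathscr T(u)=\big(\partial f(x)+A^T\lambda,\ \ \partial g(y)+B^T\lambda,\ \ b-Ax-By\big). \tag{1.2}$$
For $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb R^N$, the solutions of $\xi\in\mathscr T(u)$ are the saddle points of
$$\min_{x,y}\ f(x)-\langle\xi_1,x\rangle+g(y)-\langle\xi_2,y\rangle\qquad \text{s.t.}\quad Ax+By=b-\xi_3. \tag{1.3}$$

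Boţ et al. [1] and Bitterlich et al. [2] studied the convergence of continuous-time splitting methods for structured convex problems. Qu and Li [3] proved exponential stability of primal-dual gradient dynamics under strong convexity, smoothness and rank conditions. He, Hu and Fang [4] introduced the system considered here. They obtained exponential convergence under four combinations of such conditions, which parallel those of Deng and Yin [5] for ADMM. They also obtained it, after an unspecified time, when the KKT operator is metrically subregular. Han et al. [6] and Yuan et al. [7] used conditions of the latter type for ADMM, and Ding et al. [8] proved local linear convergence for conic programs under strict complementarity. Some condition is needed: Chen et al. [9] showed that the worst-case KKT residual after $k$ steps of ADMM is at least of order $k^{-1/2}$, even in fixed dimension.

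One would therefore like to know how often metric subregularity holds, with what modulus, and on how large a set. The qualitative answer is classical. By Mignot's theorem [10], $\mathscr T^{-1}$ is differentiable at almost every point of its domain, so subregularity holds for almost every solvable problem (1.3). This observation goes back to Rockafellar [11]; see Drusvyatskiy et al. [12] for generic results in semialgebraic optimization. It gives neither the modulus nor the neighborhood, and so it gives no running time.

Quantitative results, in the spirit of the smoothed analysis of Spielman and Teng [13], are known for particular polyhedral problems. Beier and Vöcking [14] bounded the gap between the two best solutions of a perturbed binary program, and Friedlander [15] studied smoothed stability radii over 0/1 polytopes. Anagnostides and Sandholm [16] proved a polynomial smoothed error bound, in terms of the duality gap, for matrix games. Xiong [17] obtained high-probability polynomial bounds for restarted PDHG on random linear programs.

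We give a quantitative answer for all convex problems (1.1), and more generally for all maximal monotone operators. Let $\xi\sim\mathcal N(0,\sigma^2I_N)$. Our results are the following.

- For a compact set $U$, let $\kappa_U(\xi)$ be the error bound modulus on the whole of $U$ at a solution lying in $U$ (Definition 2.1). Then, with an absolute constant $C_0$,
$$\frac{2\,w(U)}{\sigma}\ \le\ \sup_{\mathscr T}\ \sup_{K>0}\ K\,\mathbb P\big(\kappa_U(\xi)>K\big)\ \le\ \frac{C_0\,w(U)}{\sigma}. \tag{1.4}$$
The first supremum is over all maximal monotone operators (Theorem 4.4 and Proposition 4.5). The dimension enters only through the Gaussian width $w(U)$; see Table 1.
- Under the parameter conditions of Section 3, the following holds with probability at least $1-\delta$. If (1.3) has a saddle point of norm at most $R$, the system of [4] and the proximal ADMM converge to it exponentially from every initial point of norm at most $R$. The time constant is $O(1+NR^2\sigma^{-2}\delta^{-2})$ (Theorems 5.1 and 5.2). No strong convexity, smoothness, polyhedrality or rank condition is needed.
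- For the dynamical system, the asymptotic time constant, restricted to the event that the saddle point lies in $U$, has expectation $O(1+w(U)^2/\sigma^2)$ (Theorem 5.3).
- The order $NR^2/\sigma^2$ is attained with probability bounded away from zero (Proposition 6.1).

These statements concern the solution of the perturbed problem. The matrices $A$ and $B$ are not perturbed.

**TABLE 1.** The modulus is at most $C_0w(U)/(\sigma\delta)$ with probability at least $1-\delta$

| Set $U$ | Upper bound for $w(U)$ |
|---|---|
| Euclidean ball of radius $R$ in $\mathbb R^N$ | $R\sqrt N$ |
| $\ell_1$-ball of radius $R$ in $\mathbb R^N$ | $R\sqrt{2\log(2N)}$ |
| Unit simplex in $\mathbb R^N$ | $\sqrt{2\log N}$ |
| Nuclear norm ball of radius $R$ in $\mathbb R^{k\times k}$ | $2R\sqrt k$ |

The proof bounds difference quotients of the solution map by maximal functions of its derivative. In Gaussian space this approach was developed for Sobolev functions by Ambrosio, Bruè and Trevisan [18]. The use of the ergodic maximal inequality to control dependence on dimension goes back to Stein and Strömberg [19]. Two difficulties remain in our setting. The solution map may jump, and the estimates of [18] involve a maximal function at both points, whereas an error bound must allow one point to be arbitrary. We overcome both through monotonicity, by bounding the skew part of the derivative in $L^2$ (Lemma 4.1) and by comparing Gaussian averages at two radii (Lemma 4.2).

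We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_M^2=u^TMu$. The normal cone to a convex set $V$ is $N_V$, and $\mathbf 1$ is the vector of ones. The letter $Z$ denotes a standard Gaussian vector in $\mathbb R^N$, and $\mu$ denotes its law.

Section 2 collects known facts, and Section 3 describes the dynamics. The error bound is proved in Section 4 and applied in Section 5. Section 6 contains two examples, and Section 7 concludes.

## 2. PRELIMINARIES

**Definition 2.1.** Let $\mathscr T:\mathbb R^N\rightrightarrows\mathbb R^N$ be maximal monotone and let $U\subset\mathbb R^N$ be nonempty and compact. We denote by $\kappa_U(\xi)\in[0,+\infty]$ the infimum of the numbers $K\ge0$ such that
$$\|u-u^*\|\le K\|\zeta-\xi\|\quad\text{whenever } u,u^*\in U,\ \ \xi\in\mathscr T(u^*),\ \ \zeta\in\mathscr T(u).$$

Thus $\kappa_U(\xi)=0$ if $U$ contains no solution. If $U$ contains a solution in its interior and $\kappa_U(\xi)<\infty$, then $\mathscr T$ is strongly metrically subregular there, with neighborhood $U$. The set $\{\kappa_U>K\}$ is a projection of a $\sigma$-compact set, and hence is measurable.

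**Definition 2.2.** The Gaussian width of $U$ and its width in the direction $z$ are
$$w(U)=\mathbb E\max_{u\in U}\langle u,Z\rangle,\qquad \ell(z)=\max_{u,u'\in U}\langle u-u',z\rangle .$$

Neither quantity changes when $U$ is replaced by its convex hull. Since $\mathbb E|\langle e,Z\rangle|=\sqrt{2/\pi}$ for a unit vector $e$, we have
$$\int\ell\,d\mu=2w(U),\qquad \operatorname{diam}U\le\sqrt{2\pi}\,w(U). \tag{2.1}$$
The bounds in Table 1 are standard [20].

**Lemma 2.3.** (i) (Debrunner and Flor [21], together with Zorn's lemma.) *Let $\mathcal C\subset\mathbb R^N$ be nonempty, compact and convex, and let $\Gamma\subset\mathbb R^N\times\mathcal C$ be a monotone set. There is a map $s:\mathbb R^N\to\mathcal C$ such that $\Gamma\cup\operatorname{gph}s$ is monotone.*

(ii) (Mignot [10]; see also [22].) *A monotone operator $S:\mathbb R^N\rightrightarrows\mathbb R^N$ is differentiable at almost every point $z$ of its domain. This means that $S(z)$ is a single point $u^*$ and that, for some matrix $J$, we have $u=u^*+Jv+o(\|v\|)$ as $v\to0$, uniformly in $u\in S(z+v)$.*

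**Lemma 2.4.** ([23, 24]) *Let $S:\mathbb R^N\to\mathbb R^N$ be smooth and bounded with bounded derivatives, and let $h:\mathbb R^N\to\mathbb R$ be Lipschitz. Then*
$$\int h\operatorname{div}S\,d\mu=\int\big(h\,\langle z,S\rangle-\langle\nabla h,S\rangle\big)\,d\mu, \tag{2.2}$$
$$\int\big(\langle z,S\rangle-\operatorname{div}S\big)^2d\mu=\int\big(\|S\|^2+\operatorname{tr}[(\nabla S)^2]\big)\,d\mu, \tag{2.3}$$
$$\int h^2d\mu\le\Big(\int h\,d\mu\Big)^2+\int\|\nabla h\|^2d\mu. \tag{2.4}$$

These are Gaussian integration by parts, the isometry for the Gaussian divergence, and the Poincaré inequality.

For a bounded measurable function $\phi$ with scalar, vector or matrix values, put
$$\phi_r(z)=\mathbb E\,\phi(z+rZ),\qquad r\ge0 .$$
For $0\le r<1$, put $c_r=\sqrt{1-r^2}$. The Ornstein–Uhlenbeck semigroup is given by $O_t\phi(z)=\phi_r(c_rz)$, where $t=t(r)=-\frac12\log(1-r^2)$. For $\phi\ge0$, define
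$$\mathcal M\phi(z)=\sup_{T>0}\frac1T\int_0^TO_t\phi(z)\,dt .$$

**Lemma 2.5.** *Let $\phi\ge0$ be bounded and continuous.*

(i) *For every $K>0$, $\ \mu(\mathcal M\phi>K)\le K^{-1}\int\phi\,d\mu$.*

(ii) *For every $z$ and $0<a<1/2$, there is $r\in[a,2a]$ with $\phi_r(c_rz)\le2\mathcal M\phi(z)$.*

*Proof.* Part (i) is the Hopf–Dunford–Schwartz maximal inequality [25] for a Markov semigroup with invariant measure $\mu$. For (ii), the function $t(r)$ is convex and vanishes at $0$. Hence $[t(a),t(2a)]$ occupies at least half of $[0,t(2a)]$. The minimum of $O_t\phi(z)$ on the first interval is therefore at most twice its mean on the second. □

## 3. PRIMAL-DUAL DYNAMICAL SYSTEM

In this section and in Section 5, $\mathscr T$ is the operator (1.2). Write $f_\xi=f-\langle\xi_1,\cdot\rangle$, $g_\xi=g-\langle\xi_2,\cdot\rangle$ and $b_\xi=b-\xi_3$. Fix $\rho,\gamma>0$ and symmetric matrices $P,Q$. To $u=(x,y,\lambda)$ we associate $\bar u=(\bar x,\bar y,\bar\lambda)$ by
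$$\begin{cases}\bar y=(\partial g_\xi+\rho B^TB+Q)^{-1}\big(Qy-\rho B^T(Ax-b_\xi)-B^T\lambda\big),\\ \bar x=(\partial f_\xi+\rho A^TA+P)^{-1}\big(Px-\rho A^T(B\bar y-b_\xi)-A^T\lambda\big),\\ \bar\lambda=\lambda+\rho(A\bar x+B\bar y-b_\xi).\end{cases} \tag{3.1}$$
As in [4], let $\hat P=P+\rho A^TA$ and
$$G_0=\operatorname{diag}(I_n,I_m,\gamma I_p),\qquad G_1=\operatorname{diag}(\hat P,Q,\rho^{-1}I_p),\qquad G=G_0^{-1}G_1 .$$
The dynamical system of [4], applied to (1.3), is
$$\dot u(t)=G_0\big(\bar u(t)-u(t)\big),\qquad t\ge0. \tag{3.2}$$
Its Euler discretization with unit step is the proximal ADMM with dual step size $\gamma$:
$$u_{k+1}=u_k+G_0(\bar u_k-u_k). \tag{3.3}$$

A single number $L\ge1$ will control all the parameters.

**Assumption 3.1.** The norms of $A,B,P,Q$ are at most $L$, and $\rho,\gamma\in[1/L,L]$. Moreover $Q\succcurlyeq0$, $\hat P\succcurlyeq L^{-1}I_n$ and $Q+\rho B^TB\succcurlyeq L^{-1}I_m$.

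**Assumption 3.2** (for the system (3.2))**.** $Q\succcurlyeq L^{-1}I_m$ and $\hat P\succcurlyeq\frac\rho4A^TA+L^{-1}I_n$.

**Assumption 3.3** (for the iteration (3.3))**.** $P\succcurlyeq0$ and $1+\gamma-\gamma^2\ge1/L$.

For any $A$ and $B$, all three assumptions hold with $P=I_n$, $Q=I_m$, $\rho=\gamma=1$ and $L=\max\{1,\|A\|,\|B\|\}$. In Sections 3 and 5, $c$ and $C$ denote positive constants that depend only on $L$ and may change from line to line.

Under Assumption 3.1, the two inverses in (3.1) are inverses of maximal, $L^{-1}$-strongly monotone operators. They are everywhere defined and $L$-Lipschitz. Hence (3.2) has a unique global $C^1$ solution for every initial point.

**Remark 3.4.** The condition in [4, Assumption 3.2] has $\rho/(4\gamma)$ in place of $\rho/4$. We use $\rho/4$ because this is what the energy estimate gives. The coefficient of $\|\dot\lambda\|^2$ in $\|\bar u-u\|_{G_1}^2$ is $1/(\rho\gamma^2)$, whereas [4, (4.15)] has $1/(\rho\gamma)$. Every $\gamma>0$ is still allowed in (3.2).

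The next lemma restates the computation of [4, Lemma 4.2] in the form we need.

**Lemma 3.5.** *Suppose that Assumption 3.1 holds and that $\xi\in\mathscr T(u^*)$. For $u\in\mathbb R^N$, put $d=(d^x,d^y,d^\lambda)=\bar u-u$ and*
$$v=\big(-Pd^x,\ \ \rho B^TAd^x-Qd^y,\ \ -\rho^{-1}d^\lambda\big).$$
*Then $\xi+v\in\mathscr T(\bar u)$, and*
$$\|v\|\le C\|d\|_{G_1},\qquad \|\bar u-u^*\|\le C\|u-u^*\|_G, \tag{3.4}$$
$$\langle G_1d,u-u^*\rangle=-\langle v,\bar u-u^*\rangle-q(d),\qquad q(d):=\|d\|_{G_1}^2-\langle Ad^x,d^\lambda\rangle . \tag{3.5}$$
*Here $\langle v,\bar u-u^*\rangle\ge0$. If Assumption 3.2 also holds, then $q(d)\ge c\|d\|^2$.*

*Proof.* The three relations in (3.1) are together equivalent to $\xi+v\in\mathscr T(\bar u)$. Monotonicity then gives $\langle v,\bar u-u^*\rangle\ge0$.

The first bound in (3.4) follows from Assumption 3.1. For the second, note that $\bar u$ is a $C$-Lipschitz function of $(x,Qy,\lambda)$ and that $u\mapsto\bar u$ fixes $u^*$.

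Next, $G_1d+v=(\rho A^TAd^x,\rho B^TAd^x,0)$. Since $Ax^*+By^*=b_\xi$, the inner product of this vector with $\bar u-u^*$ equals $\langle Ad^x,d^\lambda\rangle$. Writing $u=\bar u-d$ gives (3.5). Finally,
$$q(d)=\|d^x\|^2_{\hat P-\frac\rho4A^TA}+\|d^y\|_Q^2+\rho^{-1}\big\|d^\lambda-\tfrac\rho2Ad^x\big\|^2,$$
which proves the last assertion. □

## 4. METRIC SUBREGULARITY UNDER RANDOM PERTURBATIONS

Throughout this section, $U$ is a compact set with at least two points, $\mathcal C$ is its convex hull, and $w=w(U)$. For a singleton $U$, the results below are trivial.

In the first three lemmas, $S:\mathbb R^N\to\mathcal C$ is a smooth monotone map whose derivatives of all orders are bounded. Write
$$\nabla S=\Sigma+W,\qquad D=\operatorname{div}S=\operatorname{tr}\Sigma,$$
where $\Sigma$ is symmetric and $W$ is skew-symmetric. Monotonicity gives $\Sigma\succcurlyeq0$, so that $\|\Sigma\|\le\|\Sigma\|_F\le D$.

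**Lemma 4.1.** *We have $\int D\,d\mu\le w$ and $\int\|W\|^2d\mu\le4w^2$.*

*Proof.* Let $h(z)=\max_{u\in\mathcal C}\langle u,z\rangle$ and $a(z)=\langle z,S(z)\rangle$. Then $a\le h$, $\int h\,d\mu=w$, and $\nabla h\in\mathcal C$ almost everywhere. Formula (2.2), with the constant function $1$ in place of $h$, gives $\int D\,d\mu=\int a\,d\mu\le w$.

We have
$$\operatorname{tr}[(\nabla S)^2]=\|\Sigma\|_F^2-\|W\|_F^2\le D^2-\|W\|_F^2 .$$
When this is inserted in (2.3), the terms $\int D^2d\mu$ cancel, and
$$\int\|W\|_F^2\,d\mu\le\int\big(\|S\|^2+2aD-a^2\big)\,d\mu .$$
Since $D\ge0$, we have $aD\le hD$. By (2.2), the inequality $2ha-a^2\le h^2$, and (2.4),
$$\begin{aligned}\int\|W\|_F^2\,d\mu&\le\int\big(\|S\|^2-2\langle\nabla h,S\rangle+2ha-a^2\big)\,d\mu\\&\le\int\big(\|S-\nabla h\|^2+h^2-\|\nabla h\|^2\big)\,d\mu\ \le\ (\operatorname{diam}U)^2+w^2 .\end{aligned}$$
The nonzero singular values of a real skew-symmetric matrix occur in pairs, so $\|W\|^2\le\frac12\|W\|_F^2$. By (2.1), $\int\|W\|^2d\mu\le(\pi+\frac12)w^2\le4w^2$. □

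**Lemma 4.2.** *For all $\zeta,\zeta'\in\mathbb R^N$ and $r,r'\ge0$,*
$$\langle S_r(\zeta)-S_{r'}(\zeta'),\zeta-\zeta'\rangle+(r-r')\big(rD_r(\zeta)-r'D_{r'}(\zeta')\big)\ge0. \tag{4.1}$$

*Proof.* Apply monotonicity at the points $\zeta+rZ$ and $\zeta'+r'Z$, and take expectations. Gaussian integration by parts gives $\mathbb E\langle S(\zeta+rZ),Z\rangle=rD_r(\zeta)$, and (4.1) follows. □

The next estimate is the main step. Its right-hand side is evaluated only at the base point $z$.

**Lemma 4.3.** *Let $z\in\mathbb R^N$, and put $M_1=\mathcal MD(z)$ and $M_2=\mathcal M(\|W\|^2)(z)$. Then*
$$\sup_{v\ne0}\frac{\|S(z+v)-S(z)\|}{\|v\|}\le\max\Big\{1518M_1+1030\,\ell(z)+2\sqrt{M_2},\ \ 101\,w\Big\}. \tag{4.2}$$

*Proof.* Put $\varepsilon=\|v\|$ and $\ell=\ell(z)$. If $\varepsilon>1/40$, the quotient is at most $40\operatorname{diam}U\le101w$. Assume from now on that $\varepsilon\le1/40$.

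By Lemma 2.5(ii), we can choose first $r\in[4\varepsilon,8\varepsilon]$ and then $r'\in[2r,4r]$ such that
$$(\|W\|^2)_r(c_rz)\le2M_2,\qquad D_{r'}(c_{r'}z)\le2M_1. \tag{4.3}$$
Here $r\le1/5$ and $r'\le4/5$, so $c_r+c_{r'}\ge1$. Consequently
$$0\le1-c_r\le r^2,\qquad 0\le c_r-c_{r'}\le r'^2-r^2\le5r(r'-r). \tag{4.4}$$
Put $\hat z=c_rz$, and let $\mathbb B$ be the closed ball with center $\hat z$ and radius $r/2$. All values of $S$, $S_r$ and $S_{r'}$ lie in $\mathcal C$. Thus the inner product of $z$ with the difference of any two such values has absolute value at most $\ell$.

*Step 1: the symmetric part of $\nabla S_r$ on $\mathbb B$.* Define the finite number
$$\beta=\max_{\|h\|\le r/2}\big(D_r(\hat z+h)+D_r(\hat z-h)\big).$$
Let $\|h\|\le r/2$. Inequality (4.1), with $\zeta=\hat z\pm h$ and $\zeta'=c_{r'}z$, gives
$$(r'-r)\big(rD_r(\hat z\pm h)-r'D_{r'}(\zeta')\big)\le\pm\langle S_r(\hat z\pm h)-S_{r'}(\zeta'),h\rangle+(c_r-c_{r'})\ell .$$
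Add the two inequalities. The terms containing $S_{r'}(\zeta')$ cancel, and the remaining inner product satisfies
$$\langle S_r(\hat z+h)-S_r(\hat z-h),h\rangle=\int_{-1}^1h^T\Sigma_r(\hat z+th)h\,dt\le\|h\|^2\beta\le\frac{r^2\beta}4 .$$
Divide by $r(r'-r)\ge r^2$, and use (4.3), (4.4) and $r'\le4r$. This gives
$$D_r(\hat z+h)+D_r(\hat z-h)\le16M_1+\frac\beta4+10\ell .$$
Maximizing over $h$ and absorbing $\beta/4$, we obtain
$$\|\Sigma_r\|\le D_r\le\beta\le22M_1+14\ell\qquad\text{on }\mathbb B. \tag{4.5}$$

*Step 2: the skew part of $\nabla S_r$ on $\mathbb B$.* We use the Gaussian case of Wang's Harnack inequality [26], which follows from a change of variables and the Cauchy–Schwarz inequality. For $\|h\|\le r/2$,
$$\begin{aligned}\|W_r(\hat z+h)\|&\le\mathbb E\Big[\|W(\hat z+rZ)\|\exp\Big(\frac{\langle h,Z\rangle}r-\frac{\|h\|^2}{2r^2}\Big)\Big]\\&\le\big((\|W\|^2)_r(\hat z)\big)^{1/2}e^{\|h\|^2/(2r^2)}\le e^{1/8}\sqrt{2M_2}\le2\sqrt{M_2}.\end{aligned} \tag{4.6}$$

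*Step 3: from $S_r$ to $S$.* Let $e$ be a unit vector, and put
$$\zeta_1=\hat z+v+\tfrac r4e,\qquad \zeta_0=\hat z-\tfrac r4e .$$
Both points lie in $\mathbb B$. Apply (4.1) with the radii $r$ and $0$ to the pairs $(\zeta_1,z+v)$ and $(\zeta_0,z)$. The differences of the points in these pairs are $\pm\frac r4e-(1-c_r)z$. By (4.4) and (4.5),
$$\langle S(z+v)-S_r(\zeta_1),e\rangle\le4r(\beta+\ell),\qquad \langle S_r(\zeta_0)-S(z),e\rangle\le4r(\beta+\ell).$$
Moreover, $\zeta_1-\zeta_0=v+\frac r2e$ has norm at most $5\varepsilon$, and $e^TW_re=0$. Integrating $\nabla S_r$ along $[\zeta_0,\zeta_1]$ and using (4.5) and (4.6), we get
$$\langle S_r(\zeta_1)-S_r(\zeta_0),e\rangle\le5\varepsilon\beta+2\varepsilon\sqrt{M_2}.$$
Add the last three inequalities and use $r\le8\varepsilon$:
$$\langle S(z+v)-S(z),e\rangle\le\varepsilon\big(69\beta+64\ell+2\sqrt{M_2}\big).$$
Since $e$ is arbitrary, (4.2) follows from (4.5). □

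We can now prove the main result.

**Theorem 4.4.** *Let $\mathscr T:\mathbb R^N\rightrightarrows\mathbb R^N$ be maximal monotone, let $U$ be nonempty and compact, and let $\xi\sim\mathcal N(0,\sigma^2I_N)$ with $\sigma>0$.*

(i) *For every $\delta\in(0,1)$,*
$$\mathbb P\Big(\kappa_U(\xi)>\frac{C_0\,w(U)}{\sigma\delta}\Big)\le\delta,$$
*where $C_0$ is an absolute constant. One can take $C_0=11000$.*

(ii) *Let $J(\xi)$ be the derivative of $\mathscr T^{-1}$, which exists for almost every $\xi$ in the range of $\mathscr T$. Let $J_a=(J-J^T)/2$. Then*
$$\mathbb E\big[\operatorname{tr}J(\xi)\,1_{\{\xi\in\mathscr T(U)\}}\big]\le\frac{w(U)}\sigma,\qquad \mathbb E\big[\|J_a(\xi)\|^2\,1_{\{\xi\in\mathscr T(U)\}}\big]\le\frac{4w(U)^2}{\sigma^2}.$$

*Proof.* Replacing $\mathscr T$ by $\mathscr T/\sigma$, we may assume that $\sigma=1$. Let
$$\Gamma=\{(\zeta,u):u\in U,\ \zeta\in\mathscr T(u)\},$$
and take $s:\mathbb R^N\to\mathcal C$ from Lemma 2.3(i). By Lemma 2.3(ii), the operator with graph $\Gamma\cup\operatorname{gph}s$ is differentiable on a set $\mathcal D$ of full measure. In particular $s$ is measurable, and
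$$z\in\mathcal D,\ \ (z,u^*)\in\Gamma\quad\Longrightarrow\quad u^*=s(z). \tag{4.7}$$

The Gaussian averages $S^k=s_{1/k}$ are smooth monotone maps into $\mathcal C$ with bounded derivatives. At a point $z\in\mathcal D$, differentiability and boundedness give $\|s(z+v)-s(z)\|\le C_z\|v\|$ for all $v$. By dominated convergence,
$$S^k(z)\to s(z),\qquad \nabla S^k(z)=k\,\mathbb E\big[(s(z+Z/k)-s(z))Z^T\big]\to\nabla s(z). \tag{4.8}$$

(i) Put $K=11000\,w/\delta$, and let $\kappa_k(z)$ be the left-hand side of (4.2) for $S=S^k$. Use Lemma 2.5(i), Lemma 4.1, (2.1) and Markov's inequality. They show that each of the inequalities
$$M_1\le3w/\delta,\qquad \ell(z)\le6w/\delta,\qquad M_2\le12w^2/\delta$$
fails on a set of measure at most $\delta/3$. When all three hold, Lemma 4.3 gives
$$\kappa_k(z)\le(4554+6180+7)\,w/\delta\le K.$$
Thus $\mu(\kappa_k>K)\le\delta$ for every $k$. By Fatou's lemma, $\mu(\liminf_k\kappa_k>K)\le\delta$.

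It remains to show that $\kappa_U(z)\le K$ whenever $z\in\mathcal D$ and $\liminf_k\kappa_k(z)\le K$. For such a point, (4.8) gives
$$\|s(z')-s(z)\|\le K\|z'-z\|,\qquad\forall z'\in\mathcal D .$$
Let $(\zeta,u)\in\Gamma$ and let $e$ be a unit vector. Since $\mathcal D$ is dense, there are points $z_j=\zeta+t_je_j\in\mathcal D$ with $t_j\downarrow0$, $\|e_j\|=1$ and $e_j\to e$. By monotonicity,
$$\langle u-s(z),e_j\rangle\le\langle s(z_j)-s(z),e_j\rangle\le K\|z_j-z\| .$$
Letting $j\to\infty$ and maximizing over $e$ gives $\|u-s(z)\|\le K\|\zeta-z\|$. Together with (4.7), this proves (i).

(ii) By (4.8), Lemma 4.1 and Fatou's lemma, the two bounds hold for $\nabla s$, even without the indicator. By (4.7), the maps $s$ and $\mathscr T^{-1}$ agree almost everywhere on the closed set $\mathscr T(U)$. Their derivatives agree at each density point of this set at which both are differentiable, and hence almost everywhere on it. □

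The Gaussian width cannot be replaced by a smaller quantity for any set $U$.

**Proposition 4.5.** *Let $V$ be a polytope with vertices in $U$, and let $\mathscr T=N_V$. Then*
$$\liminf_{K\to\infty}K\,\mathbb P\big(\kappa_U(\xi)>K\big)\ge\frac{2w(V)}\sigma .$$
*Consequently, (1.4) holds for every nonempty compact set $U$.*

*Proof.* Take $\sigma=1$, and let $\varphi$ be the density of $\mu$. Let $u_i$ be the vertices of $V$. The cones $\mathcal K_i=N_V(u_i)$ cover $\mathbb R^N$ and have disjoint interiors. For each edge $[u_i,u_j]$, the cones $\mathcal K_i$ and $\mathcal K_j$ share a facet $F_{ij}$. On this facet the outer unit normal of $\mathcal K_i$ is $(u_j-u_i)/\|u_j-u_i\|$. Since $\nabla\varphi=-z\varphi$, the divergence theorem gives
$$w(V)=\sum_i\int_{\mathcal K_i}\langle u_i,z\rangle\varphi\,dz=\sum_{\text{edges}}\|u_i-u_j\|\int_{F_{ij}}\varphi\,d\mathcal H^{N-1}. \tag{4.9}$$

Choose a compact subset $F_{ij}'$ of the relative interior of each $F_{ij}$. Thicken it on both sides, in the normal direction, by distances less than $\|u_i-u_j\|/K$. For large $K$ the resulting slabs are disjoint, and the slab over $F'_{ij}$ lies in $\mathcal K_i\cup\mathcal K_j$. At each of its points, the pair $u_i,u_j$ shows that $\kappa_U>K$. Therefore
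$$\liminf_{K\to\infty}K\,\mu(\kappa_U>K)\ge2\sum_{\text{edges}}\|u_i-u_j\|\int_{F'_{ij}}\varphi\,d\mathcal H^{N-1}.$$
Let the sets $F'_{ij}$ exhaust the facets and apply (4.9).

The supremum of $w(V)$ over these polytopes is $w(U)$, which gives the lower bound in (1.4). The upper bound is trivial for $K\le C_0w/\sigma$, and is Theorem 4.4(i) for larger $K$. □

## 5. EXPONENTIAL CONVERGENCE

We return to the problem (1.3), with $\xi\sim\mathcal N(0,\sigma^2I_N)$. The passage from an error bound to exponential decay follows the usual argument; see [4, Theorem 5.6] and [6]. Here the error bound holds on a set containing the whole trajectory, so the decay starts at time zero.

**Theorem 5.1.** *Let $f$ and $g$ be closed proper convex functions, and suppose that Assumptions 3.1 and 3.2 hold. Let $R>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following implication is true. If (1.3) has a saddle point $u^*$ with $\|u^*\|\le R$, then $u^*$ is its only saddle point, and every solution of (3.2) with $\|u(0)\|\le R$ satisfies*
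$$\|u(t)-u^*\|_G\le e^{-t/\tau}\|u(0)-u^*\|_G\quad\forall t\ge0,\qquad \tau=C\Big(1+\frac{NR^2}{\sigma^2\delta^2}\Big). \tag{5.1}$$
*The constant $C$ depends only on $L$.*

*Proof.* Let $\mathscr E(t)=\frac12\|u(t)-u^*\|_G^2$. By Lemma 3.5,
$$-\dot{\mathscr E}=\langle v,\bar u-u^*\rangle+q(d)\ge\langle v,\bar u-u^*\rangle+c\|d\|^2\ge c\|d\|^2. \tag{5.2}$$
Thus $\mathscr E$ is nonincreasing. By (3.4), there is $C_1\ge2$, depending only on $L$, such that $\|\bar u(t)\|\le C_1R$ for all $t\ge0$.

Let $U$ be the closed ball with center $0$ and radius $C_1R$. It does not depend on $\xi$ or on the initial point. By Theorem 4.4(i), with probability at least $1-\delta$,
$$\kappa_U(\xi)\le\kappa:=\frac{C_0C_1R\sqrt N}{\sigma\delta}. \tag{5.3}$$
Suppose that this event occurs. The convex set $\mathscr T^{-1}(\xi)$ meets $U$ only at the interior point $u^*$, so it equals $\{u^*\}$. Since $\xi+v\in\mathscr T(\bar u)$,
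$$\|u-u^*\|\le\|d\|+\|\bar u-u^*\|\le\|d\|+\kappa\|v\|\le C(1+\kappa)\|d\| .$$
By (5.2), $\mathscr E\le-C(1+\kappa^2)\dot{\mathscr E}$. Integration gives (5.1). □

**Theorem 5.2.** *Let $f$ and $g$ be closed proper convex functions, and suppose that Assumptions 3.1 and 3.3 hold. Let $R>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following implication is true. If (1.3) has a saddle point $u^*$ with $\|u^*\|\le R$, then every sequence (3.3) with $\|u_0\|\le R$ satisfies*
$$\|u_k-u^*\|\le Ce^{-k/\tau}\|u_0-u^*\|\qquad\forall k\ge0,$$
*where $\tau$ has the form given in (5.1) and $C$ depends only on $L$.*

*Proof.* We use the Fortin–Glowinski energy, with a proximal term as in [27, Appendix B]. Put $\vartheta=(1-\gamma)^2+1/(2L)$ and, for $k\ge1$,
$$V_k=\|u_k-u^*\|_G^2+\|d^x_{k-1}\|_P^2+\frac\vartheta\rho\|d^\lambda_{k-1}\|^2 .$$
Expanding the square and applying (3.5), we find
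$$\|u_{k+1}-u^*\|_G^2-\|u_k-u^*\|_G^2\le-\|d_k^x\|_{\hat P}^2-\|d^y_k\|_Q^2-\frac{2-\gamma}\rho\|d_k^\lambda\|^2+2\langle Ad_k^x,d_k^\lambda\rangle .$$
We have $-A^T\bar\lambda_k-Pd_k^x\in\partial f_\xi(x_{k+1})$ and $\bar\lambda_k-\bar\lambda_{k-1}=d_k^\lambda+(\gamma-1)d_{k-1}^\lambda$. Monotonicity of $\partial f_\xi$ and Young's inequality give
$$\begin{aligned}2\langle Ad_k^x,d_k^\lambda\rangle&\le2(1-\gamma)\langle Ad_k^x,d_{k-1}^\lambda\rangle-2\langle P(d_k^x-d_{k-1}^x),d_k^x\rangle\\&\le\frac{(1-\gamma)^2}\vartheta\rho\|Ad_k^x\|^2+\frac\vartheta\rho\|d^\lambda_{k-1}\|^2+\|d_{k-1}^x\|_P^2-\|d_k^x\|_P^2 .\end{aligned}$$
By Assumption 3.3, $\rho A^TA\preccurlyeq\hat P$, $\ 2-\gamma-\vartheta\ge1/(2L)$, and $1-(1-\gamma)^2/\vartheta\ge1/(4L)$. Hence
$$V_k-V_{k+1}\ge\frac1{4L}\|d_k\|_{G_1}^2,\qquad k\ge1. \tag{5.4}$$

By (3.4), $V_1\le C\|u_0-u^*\|^2$. It follows from (5.4) and (3.4) that all the points $\bar u_k$ lie in a ball $U$ with center $0$ and radius $C_1R$, where $C_1\ge2$ depends only on $L$. On the event (5.3),
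$$\|\bar u_k-u^*\|\le C\kappa\|d_k\|_{G_1}.$$
Since $u_{k+1}-\bar u_k=(0,0,(\gamma-1)d^\lambda_k)$, we obtain
$$V_{k+1}\le C(1+\kappa^2)\|d_k\|_{G_1}^2\le C(1+\kappa^2)(V_k-V_{k+1}).$$
Thus $V_k$ decays geometrically with time constant at most $C(1+\kappa^2)$. Finally, (3.3) and (3.4) give $\|u_{k+1}-u^*\|\le C\|u_k-u^*\|_G$, which completes the proof. □

The asymptotic rate admits a bound in expectation. For this bound, only the saddle point has to lie in $U$.

**Theorem 5.3.** *Suppose that the assumptions of Theorem 5.1 hold. For almost every $\xi$ such that (1.3) has a saddle point, this point $u^*(\xi)$ is unique, and every solution of (3.2) satisfies*
$$\|u(t)-u^*(\xi)\|=O\big(e^{-t/\tau_\infty(\xi)}\big)\qquad\text{as }t\to+\infty .$$
*Here $\tau_\infty$ is a finite measurable function such that, for every nonempty compact set $U$,*
$$\mathbb E\big[\tau_\infty(\xi)\,1_{\{u^*(\xi)\in U\}}\big]\le C\Big(1+\frac{w(U)^2}{\sigma^2}\Big).$$

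*Proof.* Apply Theorem 5.1 for all integers $R\ge1$ and let $\delta\to0$. For almost every $\xi$ in the range of $\mathscr T$, the saddle point is unique and every trajectory converges to it. Then $v(t)\to0$. By Lemma 2.3(ii), we may also assume that $\bar u-u^*=Jv+o(\|v\|)$, where $J=J(\xi)$.

The symmetric part of $J$ is positive semidefinite and has norm at most $\operatorname{tr}J$. Therefore
$$\|Jv\|^2\le2(\operatorname{tr}J)\langle Jv,v\rangle+2\|J_a\|^2\|v\|^2 .$$
For all sufficiently large $t$, this gives
$$\|\bar u-u^*\|^2\le2(\operatorname{tr}J)\langle v,\bar u-u^*\rangle+(2\|J_a\|^2+1)\|v\|^2 .$$
Using both terms of the middle expression in (5.2), we obtain
$$\mathscr E\le-C\big(1+\operatorname{tr}J+\|J_a\|^2\big)\dot{\mathscr E}$$
for large $t$. We can thus take $\tau_\infty=2C(1+\operatorname{tr}J+\|J_a\|^2)$. The bound on its expectation follows from Theorem 4.4(ii). □

**Remark 5.4.** Suppose that the saddle point set of (1.1) is nonempty and bounded. Then $\mathscr T^{-1}$ is nonempty-valued and bounded near $0$ [28, Chapter 12]. So there are $\eta,R>0$ such that (1.3) has a saddle point of norm at most $R$ whenever $\|\xi\|\le\eta$. For this $R$, the conclusions of Theorems 5.1 and 5.2 hold with probability at least $1-\delta-N\sigma^2/\eta^2$.

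**Remark 5.5.** None of the three blocks of $\xi$ can be omitted from the error bound. If $\xi_1=0$, it fails for $f(x)=x^4$ and $A=0$. The case $\xi_2=0$ is symmetric. If $\xi_3=0$, take $f(x)=\frac34|x|^{4/3}$, $g(y)=y^2/2$, $A=1$, $B=0$ and $b=0$. The saddle point is $(0,\xi_2,\xi_1)$. For $t>0$, the point $(t^3,\xi_2,\xi_1-t)$ is at distance at least $t$ from it and has residual $t^3$.

## 6. EXAMPLES

The first example shows that the order $NR^2/\sigma^2$ in Section 5 cannot be lowered. Let $m=p=n$, $0<\sigma\le1$ and $\theta=\sigma/n$. Let $f$ be the indicator function of $[-1,1]^n$, and take
$$g=\|\cdot\|_1,\quad A=\theta\mathbf 1\mathbf 1^T,\quad B=-I_n,\quad b=0,\quad P=Q=I_n,\quad \rho=\gamma=1. \tag{6.1}$$
Assumptions 3.1–3.3 hold with $L=1$. We have $N=3n$. With $R=7\sqrt n$,
$$\theta^{-2}=\frac{NR^2}{147\,\sigma^2}.$$

**Proposition 6.1.** *There are absolute constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$ and $0<\sigma\le1$, the following holds with probability at least $c_0$. Problem (1.3) with the data (6.1) has a unique saddle point $u^*$, with $\|u^*\|<R$. Moreover, there are initial points arbitrarily close to $u^*$ for which (3.2) and (3.3) satisfy*
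$$e^{\theta^2t}\|u(t)-u^*\|\to+\infty,\qquad e^{\theta^2k}\|u_k-u^*\|\to+\infty .$$

*Proof.* *Step 1: the saddle point.* Write $\xi_1=\sigma a$ and $\xi_3=\sigma a'$, and put $\nu=\lambda+\xi_2$. The KKT conditions are
$$\sigma a-\theta(\mathbf 1^T\lambda)\mathbf 1\in N_{[-1,1]^n}(x),\qquad \nu\in\partial\|\cdot\|_1(y),\qquad y=\sigma a'+\theta(\mathbf 1^Tx)\mathbf 1 .$$
Almost surely, the coordinates of $a$ are distinct, and so are those of $a'$. Fix a pair $(i,j)$. Put
$$x_l=\operatorname{sign}(a_l-a_i)\quad(l\ne i),\qquad \nu_l=\operatorname{sign}(a'_l-a'_j)\quad(l\ne j),$$
and determine $x_i$ and $\nu_j$ from
$$\mathbf 1^Tx=-na'_j,\qquad \mathbf 1^T\nu=na_i+\mathbf 1^T\xi_2 .$$
Let $E_{ij}$ be the event that $|x_i|<1$ and $|\nu_j|<1$. On this event, these vectors give a saddle point with $y=\sigma(a'-a'_j\mathbf 1)$ and $\lambda=\nu-\xi_2$.

In the rest of this step, $c$ denotes positive absolute constants. The conditions
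$$|a_i|\le n^{-1/2},\qquad |a'_j|\le n^{-1/2},\qquad |\mathbf 1^T\xi_2|\le\sqrt n$$
hold together with probability at least $c/n$. Condition on values of $(a_i,a'_j,\xi_2)$ that satisfy them. Then $\sum_{l\ne i}x_l$ and $\sum_{l\ne j}\nu_l$ are independent. Each is a sum of $n-1$ independent, identically distributed signs with mean $O(n^{-1/2})$.

The event $E_{ij}$ requires each sum to lie in a given open interval of length $2$, whose center has absolute value at most $2\sqrt n$. Almost surely, this interval contains an integer with the parity of $n-1$. By the de Moivre–Laplace local limit theorem, each requirement has conditional probability at least $c/\sqrt n$ for large $n$. Hence $\mathbb P(E_{ij})\ge c/n^2$.

Different pairs give different saddle points. By Lemma 2.3(ii), there is almost surely at most one saddle point. Thus the events $E_{ij}$ are disjoint up to null sets, and their union has probability at least $c$. On this union,
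$$\|u^*\|\le3\sqrt n+\|\xi_2\|+\|\xi_3\|.$$
The right-hand side is less than $7\sqrt n$ with probability tending to $1$, uniformly in $\sigma\le1$.

*Step 2: a slow mode.* Suppose that $E_{ij}$ occurs, and let $e_i,e_j$ be the coordinate vectors. Consider a small vector
$$\psi=\big(\alpha e_i,\ \beta(\mathbf 1-e_j),\ \chi\big)$$
and a small residual $v=(v_1,v_2,v_3)$. All the sign conditions at $u^*$ are strict. Hence $\xi+v\in\mathscr T(u^*+\psi)$ holds exactly when
$$(v_1)_i=\theta\mathbf 1^T\chi,\qquad (v_2)_l=-\chi_l\ \ (l\ne j),\qquad v_3=\beta(\mathbf 1-e_j)-\theta\alpha\mathbf 1. \tag{6.2}$$
These conditions are linear, so we may look for a complex solution with $\alpha=1$ and $d=\omega\psi$. By the formula for $v$ in Lemma 3.5, (6.2) becomes
$$\omega+\theta\mathbf 1^T\chi=0,\qquad \chi_l=\omega(\beta+\theta)\ \ (l\ne j),\qquad \omega\chi=\theta\mathbf 1-\beta(\mathbf 1-e_j).$$
The last two conditions are solved by
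$$\beta=\theta\,\frac{1-\omega^2}{1+\omega^2},\qquad \chi_j=\frac\theta\omega,\qquad \chi_l=\frac{2\theta\omega}{1+\omega^2}\quad(l\ne j).$$
With $\omega=\mathrm i\sqrt s$, the first condition reads
$$s+\frac{2(n-1)\theta^2s}{1-s}=\theta^2 .$$
By the intermediate value theorem, it has a root $s\in(0,\theta^2)$.

Therefore, for small complex $\zeta$, the map (3.1) sends $u^*+\operatorname{Re}(\zeta\psi)$ to $u^*+\operatorname{Re}\big(\zeta\psi/(1-\omega)\big)$. On this invariant plane, (3.2) and (3.3) become
$$\dot\zeta=\frac\omega{1-\omega}\,\zeta,\qquad \zeta_{k+1}=\frac{\zeta_k}{1-\omega}.$$
Thus
$$|\zeta(t)|=e^{-st/(1+s)}|\zeta(0)|,\qquad |\zeta_k|=(1+s)^{-k/2}|\zeta_0|.$$
The first two blocks of $\psi$ are real and the third is purely imaginary, with both parts nonzero. So $\|\operatorname{Re}(\zeta\psi)\|$ is bounded below by a positive multiple of $|\zeta|$. Since $s<\theta^2$, the result follows. □

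The second example is the model of [16], in which the entries of a payoff matrix are perturbed. Let $\Delta_n$ be the unit simplex in $\mathbb R^n$. The equilibria of the game $\min_{x\in\Delta_n}\max_{\lambda\in\Delta_p}\langle\lambda,Ax\rangle$ are the zeros of
$$\mathscr T_A(x,\lambda)=\big(A^T\lambda+N_{\Delta_n}(x),\ \ -Ax+N_{\Delta_p}(\lambda)\big).$$

**Corollary 6.2.** *Let $A=A_0+\sigma\Xi$, where $A_0\in\mathbb R^{p\times n}$ is arbitrary and $\Xi$ has independent standard Gaussian entries. Let $k=\max\{n,p\}\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the equilibrium $u^*$ is unique and*
$$\|u-u^*\|\le\kappa\operatorname{dist}(0,\mathscr T_A(u))\quad\forall u\in\Delta_n\times\Delta_p,\qquad \kappa=\frac{3C_0\sqrt{k\log k}}{\sigma\delta}.$$
*On this event, PDHG with both step sizes equal to $1/(2\|A\|)$, started in $\Delta_n\times\Delta_p$, comes within distance $\varepsilon\in(0,1)$ of $u^*$ in $O\big((1+\|A\|^2\kappa^2)\log(2/\varepsilon)\big)$ iterations.*

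*Proof.* Let $\Pi_n=I_n-\mathbf 1\mathbf 1^T/n$. The normal cones of a simplex are invariant under addition of multiples of $\mathbf 1$. Therefore
$$\mathscr T_A=\mathscr T_{A_0+\sigma\Pi_p\Xi\Pi_n}+\sigma\big(p^{-1}\Pi_n\Xi^T\mathbf 1,\ -n^{-1}\Pi_p\Xi\mathbf 1\big).$$
The last vector is Gaussian and independent of $\Pi_p\Xi\Pi_n$. Its covariance is $\sigma^2\operatorname{diag}(\Pi_n/p,\Pi_p/n)$. Adding independent Gaussian multiples of $\mathbf 1$ to its two blocks leaves the operator unchanged. In this way the covariance can be made $\sigma^2\operatorname{diag}(I_n/p,I_p/n)\succcurlyeq\sigma^2I/k$.

Thus $\mathscr T_A$ has the law of $\mathscr T'-\xi$, where $\xi\sim\mathcal N(0,\sigma^2I/k)$ is independent of the maximal monotone operator $\mathscr T'$. Apply Theorem 4.4(i), conditionally on $\mathscr T'$, with $U=\Delta_n\times\Delta_p$. Since $w(U)\le2\sqrt{2\log k}$, the error bound follows.

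By [29], the PDHG iterates satisfy $H(u_j-u_{j+1})\in\mathscr T_A(u_{j+1})$, where
$$H=\begin{pmatrix}2\|A\|I_n&-A^T\\-A&2\|A\|I_p\end{pmatrix},\qquad \|A\|I\preccurlyeq H\preccurlyeq3\|A\|I .$$
Monotonicity and the error bound give
$$\|u_j-u^*\|_H^2\ge\|u_{j+1}-u^*\|_H^2+\|u_j-u_{j+1}\|_H^2\ge\Big(1+\frac1{9\|A\|^2\kappa^2}\Big)\|u_{j+1}-u^*\|_H^2 ,$$
which proves the iteration bound. □

## 7. CONCLUSION

After a Gaussian perturbation, every maximal monotone inclusion satisfies, with high probability, an error bound on any prescribed compact set that contains its solution. The Gaussian width of the set determines the worst-case tail of the modulus up to an absolute constant. For the perturbed separable problem, this replaces the structural assumptions usually made for exponential convergence by a bound on the saddle point and the initial point. The resulting order $NR^2/\sigma^2$ of the time constant is attained.

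We have not optimized $C_0$. The dependence on $\delta$ is optimal in the error bound. We do not know whether the factor $\delta^{-2}$ in Theorems 5.1 and 5.2 can be reduced to $\delta^{-1}$, as Theorem 5.3 and Markov's inequality allow for the asymptotic rate.
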